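# A Tight $\kappa\sqrt d$ Stochasticity Threshold for Temperature-Regulated Diffusion Sampling of Strongly Log-Concave Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Diffusion samplers are often cooled by scaling down their noise, with the aim of drawing from $p_0^{1/\tau_\star^2}$ using scores trained on $p_0$. The theory of Ni et al. [2026] for such samplers bounds a score mismatch and describes the instantaneous change of a KL divergence, but leaves the final sample uncontrolled. We determine how much stochasticity the final sample needs. Our setting has exact scores, a fixed target temperature $\tau_\star<1$, and $1$-strongly log-concave data in $\mathbb R^d$ with condition number $\kappa\ge8$. We construct one distribution on which every schedule with bounded temperature and stochasticity at most $B$ has Wasserstein error at least $c\sqrt d\min\{1,\kappa/B\}-C$. The constants depend only on $\tau_\star$ and the temperature bound. The same bound holds for $B$ discrete steps anywhere between DDIM and the maximally stochastic sampler StoMax, if consecutive noise levels have bounded ratio. Conversely, a constant temperature achieves KL error $O(\kappa^2d/B^2)$ in continuous time. In high dimension the worst-case threshold is therefore $\Theta(\kappa\sqrt d)$, and temperature annealing cannot lower its order. For the number of steps, the threshold in Wasserstein distance is the same up to a logarithm.

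## 1 Introduction

Reducing the noise of a reverse diffusion is a common way to trade diversity for quality, particularly in protein generation [Geffner et al., 2025]. Ni et al. [2026] organize this practice around two controls, a stochasticity $\beta$ and a temperature $\tau$. Their sampler, TREASSURE, anneals $\tau$ and allows $\beta$ to range from deterministic DDIM to a fully re-noising variant, StoMax.

Two results support that design. The first shows that the pretrained score approximates the rescaled tempered score at low noise, if the energy has bounded second and third derivatives. The second shows that larger $\beta$ strengthens the instantaneous decay of the KL divergence when the score error is small enough. Neither result says whether the output is close to the tempered law, or what a better schedule could achieve.

We answer both questions for strongly log-concave data. After dividing the state by its signal coefficient and indexing time by the noise variance $h$, the sampler is

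$$
\mathrm dX=\frac{1+\beta(h)}2\,\nabla\log p_h(X)\,\mathrm dr+\tau(h)\sqrt{\beta(h)}\,\mathrm dW_r,\qquad h=H-r,\quad 0\le r\le H, \tag{1}
$$

where $p_h=p_0*\mathcal N(0,hI)$. Started from the correct law, (1) is exact for all data when $\tau\equiv1$. It is also exact for Gaussian data at any constant $\tau$. Both statements hold for every $\beta$.

We show that this exactness breaks down once cooled data couple stiff directions to a soft one, as bond lengths can couple to a torsion angle. The obstruction involves no multimodality, network error or discretization.

We make three contributions, all for exact scores and a fixed target temperature below one:

**(1) A lower bound for all bounded-temperature schedules.** In high dimension, one explicit distribution forces stochasticity $\Omega(\kappa\sqrt d)$. This holds even if the schedule is tuned to that distribution, which satisfies the smoothness assumptions of Ni et al. (Theorem 2.2).

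**(2) A matching guarantee for the final sample.** On all strongly log-concave data with condition number $\kappa$, constant $\tau$ and $\beta$ give KL error $O(\kappa^2d/\beta^2)$. No third derivative is needed (Theorem 2.1).

**(3) The step complexity.** With bounded temperature and bounded ratios of consecutive noise levels, every variant from DDIM to StoMax needs $\Omega(\kappa\sqrt d)$ steps for constant accuracy in high dimension. StoMax at a single noise level attains this in Wasserstein distance, up to a logarithm (Corollary 3.2 and Theorem 3.3).

## 2 The Stochasticity Threshold from an SDE Perspective

For the forward process $x_t=\mu_tx_0+\sigma_t\epsilon$, the substitution $X=x_t/\mu_t$, $h=\sigma_t^2/\mu_t^2$ turns equation 1 of Ni et al. into (1). Write $U_h=-\log p_h$ and $s_h=-\nabla U_h$.

Fix $\tau_\star\in(0,1)$ and let $k=\tau_\star^{-2}$. The target is $\pi\propto p_0^k$, and $q$ denotes the law of the sampler's output. The data class is

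$$
\mathcal C(d,\kappa)=\{p_0\propto e^{-U}:\ U\in C^2(\mathbb R^d),\ I\preceq\nabla^2U\preceq\kappa I,\ \nabla U(0)=0\}.
$$

### 2.1 What a Constant Temperature Achieves

**Theorem 2.1 (Terminal Error at Constant Temperature).** *Let $p_0\in\mathcal C(d,\kappa)$ and $H\ge1$. Run (1) from $\mathcal N(0,\tau_\star^2HI)$ with $\tau\equiv\tau_\star$ and constant $\beta>0$. Then*

$$
D_{\rm KL}(q\|\pi)\le\frac92(k-1)^2\,\frac{\kappa^2d}{\beta^2}+3kd\,(1+H)^{-\beta/2}. \tag{2}
$$

The second term is $O(kd/\beta^2)$. In the KL identity of Ni et al., both the dissipation and the error term grow linearly in $\beta$. We compare the sampler with the normalized power $p_h^k$ instead, for which the error term has no factor of $\beta$.

### 2.2 Construction of a Hard Distribution

Let $d\ge4$ and $\kappa\ge8$, and put $n=\lfloor(d-1)/3\rfloor$ and $v=4/\kappa$. Split

$$
x=(z,w,y,y')\in\mathbb R\times\mathbb R^n\times\mathbb R^n\times\mathbb R^{d-1-2n}.
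$$

Let $\psi$ be the convolution of $t\mapsto\min\{t_+,\sqrt n\}$ with the tent density on $[0,1]$, and let $\phi(t)=\int_0^t\psi$. Define

$$
g(u)=\sqrt{n+|u|^2},\qquad f(z,u)=g(u)-z-\sqrt{n(1+\tau_\star^2)},\qquad\Phi=\phi\circ f,
$$

$$
U^\star(x)=\frac{z^2+|y'|^2}2+\frac{|w|^2+|y|^2}{2v}+\Phi\big(z,w/\sqrt v\big),\qquad p^\star\propto e^{-U^\star}. \tag{3}
$$

This is a Gaussian with one soft wall. The wall pushes the soft coordinate $z$ upward when the stiff block $w$ is too large for temperature $\tau_\star$. The free blocks $y$ and $y'$ detect schedules that avoid the wall by overcooling.

Lemma B.1 shows that $p^\star\in\mathcal C(d,\kappa)$ and $\|\nabla^3U^\star\|_{\rm op}\le2\kappa^{3/2}$.

### 2.3 A Lower Bound for Every Schedule

For $B>0$ and $\Lambda\ge1$, set

$$
\varepsilon(B,\Lambda)=\frac{\tau_\star^2(1-\tau_\star^2)^2}{7000\,\Lambda^2}\,\sqrt d\,\min\Big\{1,\frac\kappa B\Big\}-2\sqrt\Lambda. \tag{4}
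$$

We call $q$ **$\varepsilon$-far** from $\pi$ if

$$
W_2(q,\pi)\ge\varepsilon,\qquad D_{\rm KL}(q\|\pi)\ge\varepsilon^2/2,\qquad{\rm TV}(q,\pi)\ge1-2e^{-\varepsilon^2/32}.
$$

**Theorem 2.2 (Necessary Stochasticity).** *Let $d\ge4$, $\kappa\ge8$, $\bar\tau\ge1$ and $p_0=p^\star$. Run (1) with any $H\in(0,\infty)$ and any measurable schedules $0\le\beta(h)\le\bar\beta$ and $0\le\tau(h)\le\bar\tau$. Start from $\mathcal N(0,\Theta I)$ with $\Theta\le4\bar\tau^2H$. If $\varepsilon=\varepsilon(1+\bar\beta/2,\,4\bar\tau^2)$ is positive, then $q$ is $\varepsilon$-far from $\pi$.*

Fix $\tau_\star$ and $\bar\tau$, and let $c>0$ be small enough in terms of them. For large $d$, the two theorems give three regimes.

- For $\bar\beta\le\kappa$, every schedule has $W_2$ error $\Omega(\sqrt d)$ on $p^\star$. Always returning the mode has error $O(\sqrt d)$.
- For $\kappa\le\bar\beta\le c\kappa\sqrt d$, the best worst-case error over $\mathcal C(d,\kappa)$ is $\Theta(\kappa\sqrt d/\bar\beta)$ in $W_2$ and $\Theta(\kappa^2d/\bar\beta^2)$ in KL. A constant schedule attains both rates.
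- For $\bar\beta/(\kappa\sqrt d)\to\infty$, the error of the constant schedule tends to zero.

Appendix A describes the mechanism, and Appendix B contains the proofs.

## 3 The Step Complexity of Discrete Samplers

### 3.1 A Common Discrete Formulation

Consider any recursion

$$
X_N=\sqrt{b_{N+1}}\,\xi_{N+1},\qquad X_{i-1}=X_i+\eta_i\,s_{h_i}(X_i)+\sqrt{b_i}\,\xi_i,\quad i=N,\dots,1, \tag{5}
$$

where the $\xi_i$ are independent standard Gaussian vectors and $h_i>0$, $\eta_i$, $b_i\ge0$ are deterministic scalars. We call it a **$(B,\Lambda)$-schedule** if the following hold.

- **(S1)** $0\le\eta_i\le h_i$. That is, no step goes past the denoised point.
- **(S2)** $\sum_{i:\,h_i\le h}\eta_i\le Bh$ for every $h>0$.
- **(S3)** When the data are a point mass at $0$, each $X_i$ with $i\ge1$ has variance at most $\Lambda h_i$ per coordinate.

The levels $h_i$ may come in any order. Under (S1), condition (S2) always holds with $B=N$.

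**Theorem 3.1 (Lower Bound for Scalar Schedules).** *Let $d\ge4$, $\kappa\ge8$, $\Lambda\ge1$ and $p_0=p^\star$. If $\varepsilon=\varepsilon(B,\Lambda)$ is positive, the output of every $(B,\Lambda)$-schedule is $\varepsilon$-far from $\pi$.*

### 3.2 From DDIM to StoMax

In our normalization, the TREASSURE update (equation 12 of Ni et al.) is (5) with

$$
h_i=\frac{\sigma_i^2}{\mu_i^2},\qquad\eta_i=h_i-\frac{\sqrt{h_i}\,\gamma_i}{\mu_{i-1}},\qquad b_i=\frac{2\tau_i^2\sigma_i(\sigma_{i-1}-\gamma_i)}{\mu_{i-1}^2}. \tag{6}
$$

Here $h_i$ is nondecreasing in $i$. DDIM corresponds to $\gamma_i=\sigma_{i-1}$ and StoMax to $\gamma_i=0$.

**Corollary 3.2 (Necessary Number of Steps).** *Let $d\ge4$, $\kappa\ge8$, $\Lambda\ge1$ and $p_0=p^\star$. Suppose that $0\le\gamma_i\le\sigma_{i-1}$ for all $i$, that $2\tau_i^2\sigma_i/\sigma_{i-1}\le\Lambda$ for $i\ge2$, and that $b_{N+1}\le\Lambda h_N$. If $\varepsilon=\varepsilon(N,\Lambda)$ is positive, the output of $N$ steps of (6) is $\varepsilon$-far from $\pi$.*

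For example, $\Lambda=4$ covers every annealing exponent in $\tau_i=(i/N)^\nu$, $\nu\ge0$, on every grid with $\sigma_i\le2\sigma_{i-1}$ for $i\ge2$.

### 3.3 A Matching Single-Level Strategy

**Theorem 3.3 (Sufficient Number of Steps).** *Let $p_0\in\mathcal C(d,\kappa)$. Run StoMax from $X_N=0$ with $\mu_i=1$, $\tau_i=\tau_\star$, $h_1=\dots=h_N=h$ and $h_0=0$. Then*

$$
W_2(q,\pi)\le\sqrt d\,\big[(1+h)^{1-N}+16\sqrt k\,\kappa h\big].
$$

*In particular, for $\epsilon\le1$ and $h=\epsilon/(32\kappa\sqrt{kd})$, error $\epsilon$ is reached with $N=O(\kappa\sqrt{kd}\,\epsilon^{-1}\log(2d/\epsilon))$.*

Apart from its last step, this sampler is unadjusted Langevin at one noise level. At constant $W_2$ accuracy, the hierarchy of noise levels therefore saves at most a logarithmic factor in the worst case, within the family of Corollary 3.2.

## 4 Conclusion

On strongly log-concave data, the instantaneous analysis of Ni et al. extends to a guarantee for the final sample, at stochasticity of order $\kappa\sqrt d$. No bounded-temperature schedule improves this order in high dimension. A faster worst-case method must leave the family analyzed here. Appendix D lists what is not covered.

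## References

L. Ambrosio, N. Gigli, and G. Savaré. *Gradient Flows in Metric Spaces and in the Space of Probability Measures*. Birkhäuser, 2008.

D. Bakry, I. Gentil, and M. Ledoux. *Analysis and Geometry of Markov Diffusion Operators*. Springer, 2014.

P. Cordero-Encinar, O. D. Akyildiz, and A. B. Duncan. Non-asymptotic analysis of diffusion annealed Langevin Monte Carlo for generative modelling. arXiv:2502.09306, 2025.

D. Cordero-Erausquin. Transport inequalities for log-concave measures, quantitative forms, and applications. *Canadian Journal of Mathematics*, 69, 2017.

Y. Du et al. Reduce, reuse, recycle: Compositional generation with energy-based diffusion models and MCMC. *ICML*, 2023.

M. Fixman. Classical statistical mechanics of constraints: A theorem and application to polymers. *PNAS*, 71, 1974.

T. Geffner et al. Proteina: Scaling flow-based protein structure generative models. *ICLR*, 2025.

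K. Goyal and S. Yadav. Tempering does not commute with diffusion: Posterior-covariance geometry of noisy scores. arXiv:2611.41505, 2026.

W. Guo, M. Tao, and Y. Chen. Provable benefit of annealed Langevin Monte Carlo for non-log-concave sampling. arXiv:2407.16936, 2024.

R. M. Neal. Slice sampling. *Annals of Statistics*, 31, 2003.

Y. Ni, H. Kong, B. Qiang, Y. Li, X. Hong, S. Feng, W. Yan, and Y. Lan. Temperature-regulated stochastic sampling for diffusion-based high-quality molecular generation. *NeurIPS*, 2026.

F. Pedrotti and P. A. Whalley. Wasserstein mixing time of the unadjusted Langevin algorithm. arXiv:2608.02430, 2026.

A. Perbost, F. Bach, and P. Marion. Diffusion removes Langevin's conditioning dependence: A sharp Gaussian analysis. arXiv:2610.12052, 2026.

A. Shih, D. Sadigh, and S. Ermon. Long horizon temperature scaling. *ICML*, 2023.

M. Skreta et al. Feynman-Kac correctors in diffusion: Annealing, guidance, and product of experts. *ICML*, 2025.

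Y. Xu, Y. Wu, S. Park, Z. Zhou, and S. Tulsiani. Temporal score rescaling for temperature sampling in diffusion and flow models. *ICML*, 2026.

Z. Xun and E. Price. Query lower bounds for diffusion sampling. arXiv:2604.10857, 2026.

## A Motivation

This appendix is heuristic, and no proof depends on it.

Suppose a stiff Gaussian coordinate of variance $v$ has been cooled correctly, so that its variance at level $h$ is $\tau_\star^2(v+h)$. The denoiser still assumes temperature one. A draw from its posterior has variance $v(\tau_\star^2v+h)/(v+h)$, which exceeds the target by a relative amount of order $h/v$. Over $n$ such coordinates, the posterior radius is too large by about $\sqrt n\,h/v$ standard deviations.

A soft coordinate needs noise time about $1/\beta$ to relax. Its final position therefore reflects forces felt at $h\approx1/\beta$, where the radius is off by $\sqrt n/(\beta v)\asymp\kappa\sqrt d/\beta$. The wall in (3) turns this excess into a displacement.

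The main work is to show that no schedule can cancel the excess while keeping the free blocks correct.

## B Theoretical Proofs

### B.1 Tools

Write $\mathcal F(q\|\pi)=\mathbb E_q|\nabla\log(q/\pi)|^2$. We use four known facts.

**(F1)** If $\nabla^2V\succeq mI$ with $m>0$ and $\rho\propto e^{-V}$, then

$$
\tfrac m2W_2^2(q,\rho)\le D_{\rm KL}(q\|\rho)\le\frac{\mathcal F(q\|\rho)}{2m},\qquad{\rm Var}_\rho\varphi\le\mathbb E_\rho\big[\nabla\varphi^\top(\nabla^2V)^{-1}\nabla\varphi\big].
$$

Moreover, $1$-Lipschitz functions are sub-Gaussian under $\rho$ with variance proxy $1/m$ [Bakry et al., 2014].

**(F2)** For $p_0\in\mathcal C(d,\kappa)$,

$$
m_hI\preceq\nabla^2U_h\preceq L_hI,\qquad m_h=\frac1{1+h},\quad L_h=\frac\kappa{1+\kappa h}.
$$

This follows from $\nabla^2U_h=I/h-{\rm Cov}(X_0\mid X_h)/h^2$ and the Brascamp–Lieb and Cramér–Rao bounds on the covariance. Note that $L_h\le1/h$ and $L_h\le\kappa m_h$.

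**(F3)** For convex $V\in C^1$ and $\rho\propto e^{-V}$, some coupling of $X\sim\rho$ and $Y\sim q$ satisfies

$$
\mathbb E\big[V(Y)-V(X)-\nabla V(X)\cdot(Y-X)\big]\le D_{\rm KL}(q\|\rho)
$$

[Cordero-Erausquin, 2017].

**(F4)** Let $mI\preceq\nabla^2V\preceq LI$ and $0<\eta\le1/L$. The stationary law of $X\mapsto X-\eta\nabla V(X)+\sqrt{2\eta}\,\xi$ lies within $6\eta L\sqrt{d/m}$ of $\rho\propto e^{-V}$ in $W_2$ [Pedrotti and Whalley, 2026, Theorem 1].

### B.2 Properties of the Hard Distribution

By construction,

$$
0\le\psi\le\sqrt n,\qquad0\le\psi'\le1,\qquad|\psi''|\le2,\qquad\psi(t)\ge\min\{t_+,\sqrt n\}-1,
$$

and $\psi$ vanishes on $(-\infty,0]$. We use the coordinate $u=w/\sqrt v$ throughout.

**Lemma B.1.** *We have $p^\star\in\mathcal C(d,\kappa)$, $\|\nabla^3U^\star\|_{\rm op}\le2\kappa^{3/2}$ and $\mathbb E_\pi z\le2$.*

*Proof.* Direct differentiation gives $|\nabla g|\le1$, $0\preceq\nabla^2g\preceq I/\sqrt n$ and $\|\nabla^3g\|_{\rm op}\le3/n$. Hence $|\nabla f|\le\sqrt2$, and

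$$
0\preceq\nabla^2\Phi=\psi'(f)\nabla f\nabla f^\top+\psi(f)\nabla^2f\preceq3I,\qquad\|\nabla^3\Phi\|_{\rm op}\le4\sqrt2+3\sqrt2+3\le13.
$$

Rescaling gives $I\preceq\nabla^2U^\star\preceq(4/v)I=\kappa I$ and $\|\nabla^3U^\star\|_{\rm op}\le13v^{-3/2}\le2\kappa^{3/2}$. Since $f(0)<0$, also $\nabla U^\star(0)=0$.

Under $\pi$, the pair $(z,u)$ has law proportional to $e^{-k\Phi}\mathcal N(0,\tau_\star^2I)$. The function $\Phi\ge0$ vanishes on $\{z\ge0,\ |u|^2\le n\tau_\star^2\}$. This event has Gaussian probability at least $1/4$, because the median of $\chi_n^2$ is below $n$. The density of $(z,u)$ is therefore at most four times the Gaussian density, and $\mathbb E_\pi z\le4\tau_\star/\sqrt{2\pi}\le2$. ∎

### B.3 Correct Gaussian Blocks Force a Hot Posterior

Fix a $(B,\Lambda)$-schedule. For $a\ge0$, let $\Theta_i(a)$ be the variance per coordinate of $X_i$ when the data are $\mathcal N(0,aI)$. Then

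$$
\Theta_{i-1}(a)=\Big(1-\frac{\eta_i}{a+h_i}\Big)^2\Theta_i(a)+b_i,\qquad\Theta_N(a)=b_{N+1}.
$$

For $i\ge1$, define

$$
\theta_i(a)=\frac{\Theta_i(a)}{a+h_i},\quad\alpha_i=\frac{\eta_i}{1+h_i},\quad\lambda_i=\frac{\eta_i}{v+h_i},\quad P_i=\prod_{j<i}(1-\alpha_j),\quad K_i=P_i^2-P_{i+1}^2.
$$

Condition (S1) gives

$$
0\le\alpha_i\le\lambda_i<1,\qquad\frac{P_i}{1+h_i}\le P_{i+1},\qquad\sum_i\alpha_iP_i\le1,\qquad0\le K_i\le2\alpha_iP_i^2. \tag{7}
$$

**Lemma B.2 (Comparison of Two Variances).** *For all $a\ge0$ and $i\ge1$, $\theta_i(a)\le\Lambda$. Moreover,*

$$
\Theta_0(1)-\Theta_0(v)\le(1-v)\sum_iK_i\,\theta_i(v).
$$

*Proof.* Take $0\le a<a'$. Put $E_i=\Theta_i(a')-\Theta_i(a)$, $r_i=\eta_i/(a+h_i)$ and $r_i'=\eta_i/(a'+h_i)$. The noise terms $b_i$ cancel, so $E_N=0$ and

$$
\begin{aligned}
E_{i-1}&=(1-r_i')^2E_i+(r_i-r_i')(2-r_i-r_i')\,\Theta_i(a)\\
&\le(1-r_i')^2E_i+\big(1-(1-r_i')^2\big)(a'-a)\,\theta_i(a).
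\end{aligned}
$$

The second line uses $r_i-r_i'=r_i'(a'-a)/(a+h_i)$.

For $a=0$, condition (S3) and induction give $E_i\le\Lambda a'$, which proves the first claim. For $(a,a')=(v,1)$, unrolling the recursion proves the second. ∎

Now define

$$
M_i=\frac{v\,\theta_i(v)+h_i}{v+h_i}\le\Lambda,\qquad\omega=\min\Big\{1,\frac\kappa{16B}\Big\}.
$$

We will see that $M_i$ is the variance of each coordinate of $u$ under a posterior draw at step $i$, when the wall is absent.

**Lemma B.3 (Posterior Excess).** *Suppose $|\sqrt{\Theta_0(1)}-\tau_\star|\le e$ and $|\sqrt{\Theta_0(v)}-\tau_\star\sqrt v|\le e$, where $e\le1$. Then*

$$
\sum_iK_i\,(M_i-\tau_\star^2)_+\ge\frac{1-\tau_\star^2}{2\Lambda}\Big(\frac{\tau_\star^2(1-\tau_\star^2)}2\,\omega-10e\Big).
$$

*Proof.* The hypotheses give $\Theta_0(1)\ge\tau_\star^2-2e$ and $\Theta_0(v)\le\tau_\star^2v+3e$. Since $v\le1/2$, Lemma B.2 gives $\sum_iK_i\theta_i(v)\ge\tau_\star^2-10e$. As $\sum_iK_i=1-P_{N+1}^2$,

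$$
\sum_iK_i\big(\theta_i(v)-\tau_\star^2\big)\ge\tau_\star^2P_{N+1}^2-10e. \tag{8}
$$

Next, for $\theta\in[0,\Lambda]$, $t\ge0$ and $M=(\theta+t)/(1+t)$, we claim

$$
(M-\tau_\star^2)_+\ge\frac{1-\tau_\star^2}{2\Lambda}\,S,\qquad S=\theta-\tau_\star^2+(1-\tau_\star^2)\min\{t,1\}. \tag{9}
$$

We may assume $S\ge0$. There are three cases.

- If $t\le1$, then $M-\tau_\star^2=S/(1+t)\ge S/2$.
- If $t>1$ and $\theta\le1$, then $M\ge(\theta+1)/2$, so $M-\tau_\star^2\ge S/2$.
- If $t>1$ and $\theta>1$, then $M\ge1$ and $S\le2\Lambda$.

Each case implies (9).

Finally, $K_i\le2\eta_i$. By (S2), the steps with $h_i\le1/(4B)$ carry total weight $\sum K_i\le1/2$. Every other step has $\min\{h_i/v,1\}\ge\omega$. Therefore

$$
\tau_\star^2P_{N+1}^2+(1-\tau_\star^2)\sum_iK_i\min\{h_i/v,1\}\ge\tfrac12\tau_\star^2(1-\tau_\star^2)\,\omega. \tag{10}
$$

Apply (9) with $\theta=\theta_i(v)$ and $t=h_i/v$, sum against $K_i$, and use (8) and (10). ∎

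### B.4 A Hot Posterior Displaces the Soft Coordinate

**Lemma B.4 (Displacement).** *On the data $p^\star$,*

$$
12\,\mathbb E_qz\ge\frac{\sqrt n}{3\Lambda}\sum_iK_i\,(M_i-\tau_\star^2)_+-4\sqrt\Lambda.
$$

*Proof.* The blocks $(z,w)$, $y$ and $y'$ evolve independently, so we consider only $(z,w)$. Put $\Psi=\psi\circ f\ge0$. Then $\nabla\Phi=\Psi\cdot(-1,\nabla g)$. The function $\Psi$ is $1$-Lipschitz in each of $z$ and $u$, and $\sqrt2$-Lipschitz jointly.

**(a) The score.** Given $x=(x_z,x_w)$ at level $h$, the posterior of the clean pair $(z,u)$ is $\nu_x\propto e^{-\Phi}\bar\nu_x$, where

$$
\bar\nu_x=\mathcal N\Big(\frac{x_z}{1+h},\frac h{1+h}\Big)\otimes\mathcal N\Big(\frac v{v+h}\frac{x_w}{\sqrt v},\frac h{v+h}I\Big).
$$

Let $F(x)=\mathbb E_{\nu_x}\Psi$ and $\tilde F(x)=\mathbb E_{\nu_x}[\Psi\nabla g]$, so that $|\tilde F|\le F$. Integration by parts shows that the mean of $\nu_x$ equals the mean of $\bar\nu_x$ minus ${\rm Cov}(\bar\nu_x)\,\mathbb E_{\nu_x}\nabla\Phi$. Tweedie's formula then gives

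$$
s_h(x)=\Big(\frac{-x_z+F(x)}{1+h},\ \frac{-x_w-\sqrt v\,\tilde F(x)}{v+h}\Big). \tag{11}
$$

**(b) Comparison of the two posteriors.** Let $Q_t$ be the Ornstein–Uhlenbeck semigroup with generator $\mathcal L=\Delta+\nabla\log\bar\nu_x\cdot\nabla$. Since ${\rm Cov}(\bar\nu_x)\preceq I$, we have $|\nabla Q_t\Psi|\le\sqrt2e^{-t}$. Also, $\mathbb E_{\nu_x}\mathcal L\varphi=\mathbb E_{\nu_x}[\nabla\Phi\cdot\nabla\varphi]$ and $|\nabla\Phi|\le\sqrt2\Psi$. Hence

$$
\mathbb E_{\bar\nu_x}\Psi-F(x)=\int_0^\infty\mathbb E_{\nu_x}\big[\nabla\Phi\cdot\nabla Q_t\Psi\big]\,\mathrm dt\le2F(x). \tag{12}
$$

**(c) Coupling with the wall removed.** Let $\bar X_i$ be the run with $\Phi$ deleted from the data, driven by the same noise as $X_i$. Let $D_i^z$ be the $z$-component of $X_i-\bar X_i$, and let $D_i^u$ be its $w$-component divided by $\sqrt v$. Both vanish at $i=N$. By (11), with $F$ and $\tilde F$ taken at level $h_i$,

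$$
D^z_{i-1}=(1-\alpha_i)D_i^z+\alpha_iF(X_i),\qquad D^u_{i-1}=(1-\lambda_i)D_i^u-\lambda_i\tilde F(X_i).
$$

In particular, $D_i^z\ge0$. Put $F_i=\mathbb EF(X_i)$, $A_i=\mathbb ED_i^z$ and $R_i=\mathbb E|D_i^u|$. Since $\bar X_0$ is centered,

$$
\mathbb E_qz=A_0=\sum_j\alpha_jP_jF_j,\qquad P_{i+1}A_i\le A_0,\qquad R_i\le\sum_{j>i}\lambda_jF_j\prod_{i<l<j}(1-\lambda_l). \tag{13}
$$

Let $G_i=\mathbb E\,\mathbb E_{\bar\nu_{\bar X_i}}\Psi\ge0$. The laws $\bar\nu_{\bar X_i}$ and $\bar\nu_{X_i}$ are translates of each other, so (12) gives

$$
G_i\le3F_i+\frac{A_i}{1+h_i}+\frac{vR_i}{v+h_i}. \tag{14}
$$

**(d) Summation.** Multiply (14) by $\alpha_iP_i^2$ and sum over $i$. By (7) and (13), the first term contributes at most $3A_0$ and the second at most $A_0$.

For the third term, use

$$
\frac{\alpha_iv}{v+h_i}=\frac{v\lambda_i}{1+h_i},\qquad v\lambda_j\le\alpha_j,\qquad\frac{P_i}{1+h_i}\le P_{i+1}.
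$$

Its contribution is then at most

$$
\sum_j\alpha_jF_j\sum_{i<j}\lambda_iP_iP_{i+1}\prod_{i<l<j}(1-\lambda_l).
$$

Define $\delta_l\in[0,1]$ by $1-\lambda_l=(1-\alpha_l)(1-\delta_l)$, so that $\lambda_l\le\alpha_l+\delta_l$. The inner sum equals

$$
P_j\sum_{i<j}\lambda_iP_i\prod_{i<l<j}(1-\delta_l)\le P_j\Big(\sum_{i<j}\alpha_iP_i+\sum_{i<j}\delta_i\prod_{i<l<j}(1-\delta_l)\Big)\le2P_j,
$$

since both sums telescope. The third term thus contributes at most $2A_0$. With $K_i\le2\alpha_iP_i^2$, we obtain

$$
\sum_iK_iG_i\le12A_0. \tag{15}
$$

**(e) The force without the wall.** Averaging $\bar\nu_{\bar X_i}$ over $\bar X_i$ gives $u\sim\mathcal N(0,M_iI)$ and $z\sim\mathcal N(0,M_i')$. By Lemma B.2, $M_i'=(\theta_i(1)+h_i)/(1+h_i)\le\Lambda$. Thus $\mathbb E|z|\le\sqrt\Lambda$, and

$$
\mathbb E\big|g(u)-\sqrt{n(1+M_i)}\big|\le\frac{\mathbb E\big||u|^2-nM_i\big|}{\sqrt{n(1+M_i)}}\le\sqrt{2\Lambda}.
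$$

Since $\psi$ is $1$-Lipschitz,

$$
G_i\ge\sqrt n\min\Big\{1,\big(\sqrt{1+M_i}-\sqrt{1+\tau_\star^2}\big)_+\Big\}-1-\sqrt\Lambda-\sqrt{2\Lambda}\ge\frac{\sqrt n}{3\Lambda}(M_i-\tau_\star^2)_+-4\sqrt\Lambda.
$$

Insert this into (15) and use $\sum_iK_i\le1$. ∎

### B.5 Proof of Theorem 3.1

Define

$$
e_1=\sqrt n\,\big|\sqrt{\Theta_0(1)}-\tau_\star\big|,\qquad e_2=\sqrt n\,\big|\sqrt{\Theta_0(v)}-\tau_\star\sqrt v\big|,\qquad e_3=\mathbb E_qz-\mathbb E_\pi z.
$$

We first establish three facts about $q$.

**(i)** *The blocks $y'$ and $y$ are centered isotropic Gaussians with variances $\Theta_0(1)$ and $\Theta_0(v)$.* This is immediate from (3) and (5).

**(ii)** *$E:=\max\{e_1,e_2,e_3\}\ge\varepsilon$.* Since $\varepsilon\le\sqrt n$, we may assume $E\le\sqrt n$. Combining Lemmas B.1, B.3 and B.4 with $e=E/\sqrt n$ gives

$$
12(2+E)\ge\frac{\tau_\star^2(1-\tau_\star^2)^2}{12\Lambda^2}\,\omega\sqrt n-2E-4\sqrt\Lambda.
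$$

Hence

$$
E\ge\frac{\tau_\star^2(1-\tau_\star^2)^2}{168\Lambda^2}\,\omega\sqrt n-2\sqrt\Lambda.
$$

Now use $n\ge d/6$, $\omega\ge\frac1{16}\min\{1,\kappa/B\}$ and $168\cdot16\cdot\sqrt6<7000$.

**(iii)** *The coordinate $z$ is sub-Gaussian with variance proxy $\Theta_0(1)$.* By (F2) and (S1), the map $x\mapsto x+\eta_is_{h_i}(x)$ is $(1-\alpha_i)$-Lipschitz. So $X_0$ is a Lipschitz function of $(\xi_1,\dots,\xi_{N+1})$, with squared constant at most $\sum_ib_iP_i^2=\Theta_0(1)$. Gaussian concentration gives the claim.

The rest of the proof uses only (i)–(iii). Each $e_j$ is at most the $W_2$ distance between corresponding marginals of $q$ and $\pi$. Hence $W_2(q,\pi)\ge\varepsilon$, and (F1) gives the KL bound.

For total variation, suppose first that $e_1\ge\varepsilon$ or $e_2\ge\varepsilon$. Then a block of dimension at least $n$ has standard deviation $s$ under $q$ and $s'\le1$ under $\pi$, with $D=|s-s'|\ge\varepsilon/\sqrt n$. We have $s^2+s'^2\le3+2D^2$ and $\varepsilon\le\sqrt n$. The Hellinger affinity therefore gives

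$$
1-{\rm TV}(q,\pi)\le\Big(1-\frac{D^2}{s^2+s'^2}\Big)^{n/2}\le e^{-\varepsilon^2/10}.
$$

Otherwise $\Theta_0(1)\le4$ and $e_3\ge\varepsilon$. Thresholding $z$ at $\mathbb E_\pi z+\varepsilon/2$ and using (iii) and (F1) gives

$$
1-{\rm TV}(q,\pi)\le e^{-\varepsilon^2/32}+e^{-\varepsilon^2/8}.\qquad∎
$$

### B.6 Proofs of Corollary 3.2 and Theorem 2.2

*Proof of Corollary 3.2.* Since $0\le\gamma_i/\mu_{i-1}\le\sqrt{h_{i-1}}\le\sqrt{h_i}$, condition (S1) holds. So does (S2), with $B=N$.

For point-mass data, step $i$ multiplies the state by $\gamma_i/(\mu_{i-1}\sqrt{h_i})$ and adds noise. For $i\ge2$,

$$
b_i=2\tau_i^2\,\frac{\sigma_i}{\sigma_{i-1}}\cdot\frac{\sigma_{i-1}(\sigma_{i-1}-\gamma_i)}{\mu_{i-1}^2}\le\Lambda\,\frac{\sigma_{i-1}^2-\gamma_i^2}{\mu_{i-1}^2}.
$$

So $\Theta_i(0)\le\Lambda h_i$ implies $\Theta_{i-1}(0)\le\Lambda\sigma_{i-1}^2/\mu_{i-1}^2=\Lambda h_{i-1}$. This proves (S3), and Theorem 3.1 applies. ∎

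*Proof of Theorem 2.2.* We approximate (1) by schedules of the form (6) with $\mu_i=1$ and $b_{N+1}=\Theta$. Let $\Delta=H/N$ and $J_i=[(i-1)\Delta,i\Delta]$. Choose

$$
h_i=(i+\bar\beta+1)\Delta,\qquad\zeta_i=\int_{J_i}\beta,\qquad\gamma_i=\sqrt{h_{i-1}}-\frac{\zeta_i}{2\sqrt{h_i}},
$$

and choose $\tau_i\le\bar\tau$ with $\tau_i^2\zeta_i=\int_{J_i}\beta\tau^2$.

Then $0\le\gamma_i\le\sqrt{h_{i-1}}$ and $h_i\le2h_{i-1}$. By the preceding proof, (S1) holds, and (S3) holds with $\Lambda=4\bar\tau^2$. Moreover,

$$
b_i=\int_{J_i}\beta\tau^2,\qquad0\le\eta_i-\int_{J_i}\frac{1+\beta}2\le\frac\Delta{2i}.
$$

Thus $\eta_i\le(1+\bar\beta/2)\Delta$. At most $h/\Delta$ steps have $h_i\le h$, so (S2) holds with $B=1+\bar\beta/2$.

These schemes are Euler discretizations of (1) with exact noise increments. Their drift coefficients are perturbed by $O(\Delta\log N)$ in total, and their noise levels by $O(\Delta)$. The score is $\kappa$-Lipschitz in $x$ and jointly continuous in $(h,x)$ for $h\ge0$. Dominated convergence and Grönwall's inequality therefore give convergence of the outputs in $L^2$ as $N\to\infty$.

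Facts (i)–(iii) of Appendix B.5 pass to this limit, with (iii) following from Fatou's lemma. They imply the claim. ∎

### B.7 Proof of Theorem 2.1

The first step controls the Laplacian of the energy without a third derivative.

**Lemma B.5.** *Let $mI\preceq\nabla^2V\preceq LI$ and $\rho\propto e^{-kV}$. If $q$ has a smooth density with finite second moment and $\mathcal F=\mathcal F(q\|\rho)<\infty$, then*

$$
\mathbb E_\rho\Delta V-\mathbb E_q\Delta V\le3L\sqrt{\frac{d\,\mathcal F}{km}}.
$$

*Proof.* Let $a=\|\nabla V\|_{L^2(\rho)}$ and $a'=\|\nabla V\|_{L^2(q)}$. Integration by parts gives

$$
\mathbb E_\rho\Delta V=ka^2\le Ld,\qquad\mathbb E_q\Delta V\ge ka'^2-a'\sqrt{\mathcal F}.
$$

If $\sqrt{\mathcal F}\ge2ka$, then $\Delta V\ge0$ bounds the difference by $ka^2\le a\sqrt{\mathcal F}$. Otherwise the difference is at most

$$
a\sqrt{\mathcal F}+(a-a')\big(k(a+a')-\sqrt{\mathcal F}\big)\le a\sqrt{\mathcal F}+2ka\,(a-a')_+.
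$$

Convexity and smoothness give

$$
|\nabla V(x)-\nabla V(y)|^2\le2L\big[V(y)-V(x)-\nabla V(x)\cdot(y-x)\big].
$$

Applying (F3) to $kV$, and then (F1), we get

$$
|a-a'|\le\sqrt{2L\,D_{\rm KL}(q\|\rho)/k}\le k^{-1}\sqrt{L\mathcal F/m}.
$$

In both cases the difference is at most $a\sqrt{\mathcal F}\,(1+2\sqrt{L/m})$. Since $a\le\sqrt{Ld/k}$, the lemma follows. ∎

Let $\pi_h\propto p_h^k$, and let $q_r$ be the law of (1) at time $r$, with $h=H-r$. Write $D(r)=D_{\rm KL}(q_r\|\pi_h)$ and $\mathcal F=\mathcal F(q_r\|\pi_h)$.

For $h$ bounded away from zero, all derivatives of $U_h$ of order at least two are bounded. This is because they are given by cumulants of a strongly log-concave posterior. The initial law is Gaussian and the noise is nondegenerate. So $q_r$ is smooth and positive with Gaussian decay, which justifies the integrations by parts below.

The Fokker–Planck and heat equations read

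$$
\partial_rq_r=\frac12\nabla\!\cdot(q_r\nabla U_h)+\frac\beta{2k}\nabla\!\cdot\Big(q_r\nabla\log\frac{q_r}{\pi_h}\Big),\qquad\partial_hU_h=\frac12\big(\Delta U_h-|\nabla U_h|^2\big).
$$

Using $\mathbb E_{\pi_h}[k|\nabla U_h|^2-\Delta U_h]=0$, we obtain

$$
\begin{aligned}
D'(r)&=-\frac\beta{2k}\mathcal F-\frac12(\mathbb E_{q_r}-\mathbb E_{\pi_h})\big[k|\nabla U_h|^2-\Delta U_h\big]-\frac k2(\mathbb E_{q_r}-\mathbb E_{\pi_h})\big[\Delta U_h-|\nabla U_h|^2\big]\\
&=-\frac\beta{2k}\mathcal F+\frac{k-1}2\big(\mathbb E_{\pi_h}\Delta U_h-\mathbb E_{q_r}\Delta U_h\big).
\end{aligned}\tag{16}
$$

Now apply Lemma B.5, Young's inequality, (F1) and (F2):

$$
D'(r)\le-\frac\beta{4k}\mathcal F+\frac{9(k-1)^2}{4\beta}\,\frac{L_h^2d}{m_h}\le-\frac{\beta m_h}2\Big(D(r)-\frac92(k-1)^2\frac{\kappa^2d}{\beta^2}\Big).
$$

We have $\int_0^Hm_h\,\mathrm dh=\log(1+H)$. Grönwall's inequality and lower semicontinuity of KL as $h\downarrow0$ give (2), once we show $D(0)\le3kd$.

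Let $T(x)=x+Hs_H(x)$ be the posterior mean at level $H$. By (F2), it is $(1+H)^{-1}$-Lipschitz. The posterior at $x=0$ is $1$-strongly log-concave with mode $0$, so $|T(0)|^2\le d$. Thus $\mathbb E_{q_0}|T|^2\le\frac52d$.

Since $\nabla\log(q_0/\pi_H)=-kT/H$, fact (F1) gives, for $H\ge1$,

$$
D(0)\le\frac{1+H}{2k}\cdot\frac{k^2}{H^2}\cdot\frac{5d}2\le3kd.\qquad∎
$$

### B.8 Proof of Theorem 3.3

We first bound the speed of the path $h\mapsto\pi_h$. Let $a=\|\nabla U_h\|_{L^2(\pi_h)}\le\sqrt{L_hd/k}$. For a test function $\varphi$,

$$
\frac{\mathrm d}{\mathrm dh}\mathbb E_{\pi_h}\varphi=\frac k2\Big(\mathbb E_{\pi_h}[\nabla\varphi\cdot\nabla U_h]-(k-1)\,{\rm Cov}_{\pi_h}\big(\varphi,|\nabla U_h|^2\big)\Big).
$$

By (F1),

$$
{\rm Var}_{\pi_h}|\nabla U_h|^2\le\frac{4L_ha^2}k,\qquad{\rm Var}_{\pi_h}\varphi\le\frac{\|\nabla\varphi\|^2_{L^2(\pi_h)}}{km_h}.
$$

The derivative is therefore at most $\frac32\kappa\sqrt{kd}\,\|\nabla\varphi\|_{L^2(\pi_h)}$ in absolute value. By Riesz representation, $\pi_h$ solves a continuity equation whose velocity has $L^2(\pi_h)$ norm at most $\frac32\kappa\sqrt{kd}$. Hence [Ambrosio et al., 2008, Theorem 8.3.1]

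$$
W_2(\pi_h,\pi)\le E_1:=\tfrac32\kappa h\sqrt{kd}.
$$

Steps $N,\dots,2$ are unadjusted Langevin steps for $kU_h$, with step size $h/k\le1/(kL_h)$. By (F4), their stationary law $\hat\pi$ satisfies

$$
W_2(\hat\pi,\pi_h)\le E_2:=6\kappa h\sqrt d.
$$

Each step contracts $W_2$ by the factor $(1+h)^{-1}$, and $W_2(\delta_0,\pi)\le\sqrt d$. Therefore

$$
W_2({\rm law}(X_1),\pi_h)\le(1+h)^{1-N}\sqrt d+E_1+2E_2.
$$

The last step applies the $1$-Lipschitz map $x\mapsto x-h\nabla U_h(x)$, which moves $\pi_h$ by at most $ha\le\kappa h\sqrt d$. Thus

$$
W_2(q,\pi)\le(1+h)^{1-N}\sqrt d+2E_1+2E_2+\kappa h\sqrt d,
$$

and the last three terms sum to at most $16\kappa h\sqrt{kd}$. ∎

## C Related Work

**Temperature Control for Diffusion Models.** It is known that noise scaling does not temper exactly [Shih et al., 2023], and that MCMC steps can be used to correct it [Du et al., 2023]. Xu et al. [2026] derive a time-dependent score multiplier from isotropic Gaussians. Goyal and Yadav [2026] describe the score mismatch through the posterior covariance. These works, and that of Ni et al. [2026], do not bound the terminal error of all schedules from below, and we know of no earlier bound of that kind.

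Skreta et al. [2025] derive Feynman–Kac weights for the path $p_h^k$, including a weight proportional to $(k-1)\Delta\log p_h$. Identity (16) is the relative-entropy form of their rule. Our addition on this side is Lemma B.5 and the rate it yields.

**Langevin and Diffusion Complexity.** Guo et al. [2024] and Cordero-Encinar et al. [2025] analyze annealed Langevin dynamics through the Wasserstein speed of a reference path. Appendix B.8 uses that viewpoint.

Pedrotti and Whalley [2026] prove the $\kappa\sqrt d$ upper bound for unadjusted Langevin, on which Theorem 3.3 rests. Their optimality argument concerns a constant step size and Gaussian targets. Gaussians cannot establish Theorem 2.2, since (1) tempers them exactly.

Perbost et al. [2026] show for Gaussian targets that diffusion sampling removes Langevin's dependence on the condition number. Our result shows that this dependence is present in cooled sampling of general strongly log-concave data. Xun and Price [2026] prove an $\tilde\Omega(\sqrt d)$ query bound for untempered sampling with inexact scores. Their bound covers all algorithms, whereas ours covers one family and uses exact scores.

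**Stiff Coordinates.** The entropic force that stiff coordinates exert on soft ones is classical in molecular simulation [Fixman, 1974]. Together with the funnel of Neal [2003], it motivated the construction (3).

## D Limitations

First, the lower bound concerns recursions of the form (5) under (S1)–(S3) and their continuous limits. It does not cover:

- momentum, resampling or Metropolis corrections;
- state-dependent coefficients or unbounded temperatures;
- steps that pass the denoised point, including the regime $\gamma_i<0$ left open by Ni et al.

Second, the constants in (4) are not optimized, and the bound is positive only for very large $d$. It identifies the order of the threshold and gives no numerical prediction for molecules of practical size. It also gives no lower bound in the small-error regime $B\gg\kappa\sqrt d$.

Third, the upper bounds require strong log-concavity and exact scores. Finally, all results measure distance to one fixed cooled law, and they make no claim about task metrics such as chemical validity.
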